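# The Connectivity Threshold of Doubly Stochastic Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Euclidean projection onto the doubly stochastic matrices removes false connections from an affinity by making it sparse, but too much sparsity breaks the clusters apart. We determine where this happens, for the projection with zero diagonal. For a cluster of $n$ points with i.i.d. affinities, we prove a sharp connectivity threshold for two classes of weight laws: log-concave upper tails of the form $\exp(-(\zeta+o(1))x^p)$, and power tails at a finite endpoint. The critical average degree is $(2\sqrt2-2)\log n$ for Gaussian weights and only $\sqrt{2\log n}$ for uniform weights, whereas thresholding needs $\log n$. We then treat the inner product kernel on uniform samples from a fixed number of subspaces, with comparable sample sizes and comparable dimensions of at least $(\log n)^{42}$. We find the sharp condition on the subspaces, and the sharp lower limit on the sparsity parameter, for the connected components of the projection to be exactly the clusters. The condition allows intersecting and even nested subspaces.

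## 1. Introduction

The outcome of spectral clustering depends heavily on how the affinity matrix is normalized. Zass & Shashua (2006) proposed projecting it onto the doubly stochastic matrices in the $\ell_2$ metric, and Lim et al. (2020) found this very effective for subspace clustering. To explain why, Ding et al. (2022) asked when the projected affinity is *ideal*, meaning that it has no connections between clusters and that each cluster is connected. They proved that false connections are absent exactly when the projection decouples along the clusters. Their connectivity guarantees, however, require exactly balanced affinities or infinitely many points, and their subspace condition excludes intersections. This leaves open the practical question of how sparse the projection of a finite random sample can be before its clusters fall apart.

Connectivity is a familiar difficulty in subspace clustering. Guarantees for sparse methods usually exclude only false connections (Soltanolkotabi & Candès, 2012). The graph within a cluster can be disconnected (Nasihatkon & Hartley, 2011), which has motivated extra regularization and post-processing (You et al., 2016; Wang et al., 2016).

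The projection is also an instance of quadratically regularized optimal transport. That literature studies supports for continuous marginals (González-Sanz & Nutz, 2026), sampling errors of costs and potentials (González-Sanz, Nutz & Stromme, 2026), and Laplacian limits (Zhang et al., 2023). To our knowledge, it contains no sharp connectivity threshold. Standard random graph results do not apply directly, because every edge depends on the whole input and supports need not be monotone in the parameter (González-Sanz, Nutz & Riveros Valdevenito, 2025).

**Contributions.** We first find the connectivity threshold for i.i.d. affinities in two classes of weight laws (Theorem 2.2). Below it, polynomially many pairs of points split off. Above it, the graph is connected. For the unbounded class, a constant spectral gap appears immediately above the threshold. Table 1 gives examples. We then deduce sharp conditions for an ideal affinity in weighted block models (Corollary 2.3) and for uniform samples from high-dimensional subspaces (Theorem 3.1).

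The starting point is a probabilistic use of the decoupling theorem of Ding et al. We apply it to every possible component, where they apply it to the true clusters. If a set splits off, the solution on its complement is determined by the entries within that complement, and so is independent of the entries meeting the set.

*Table 1. Asymptotic thresholds for one cluster of $n$ points. The parameter $\lambda$ is the row sum in (1).*

| Weight law | Critical $\lambda$ | Critical average degree |
|---|---|---|
| Exponential with mean 1 | $\log n$ | $\log n$ |
| Standard Gaussian | $(2-\sqrt2)\sqrt{\log n}$ | $(2\sqrt2-2)\log n$ |
| Uniform on $[0,1]$ | $(\log n)/n$ | $\sqrt{2\log n}$ |
| Endpoint exponent $a$ | $\Theta(((\log n)/n)^{1/a})$ | $\Theta((\log n)^{1/(a+1)})$ |

## 2. Doubly Stochastic Clustering of Random Affinities

### 2.1. Problem Formulation

For a symmetric $K\in\mathbb R^{n\times n}$ and $\lambda>0$, define

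$$A=\Pi_\lambda(K):=\operatorname{argmin}\{\|X-K\|_F:\ X\ge0,\ \operatorname{diag}X=0,\ X\mathbf 1=X^\top\mathbf 1=\lambda\mathbf 1\}.\tag{1}$$

Up to scale, this is the problem DS-D$(K,\eta)$ of Ding et al. with $\lambda=n\eta$, except that self-connections are excluded, as in Zhang et al. (2023). The *graph of $A$* joins $i$ and $j$ when $A_{ij}>0$. An *isolated pair* is a component with two vertices.

**Proposition 2.1.**

1. *A feasible $A$ solves (1) if and only if $A_{ij}=[K_{ij}-\alpha_i-\alpha_j]_+$ for all $i\ne j$ and some $\alpha\in\mathbb R^n$, called a potential.*
2. *Fix a partition into sets of size at least two. The graph of $A$ has no edges between the parts if and only if the problems on the parts, with the same $\lambda$, have potentials satisfying $K_{ij}\le\alpha_i+\alpha_j$ between the parts. In that case, $A$ and its potentials restrict to solutions and potentials of those problems.*
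3. *All potentials agree on each non-bipartite component.*

*Proof.* Statement 1 is the KKT condition, symmetrized, and statement 2 follows from it. They are the zero-diagonal forms of Proposition 2.1 and Theorem 2.2 of Ding et al. For statement 3, the sum $\alpha_i+\alpha_j=K_{ij}-A_{ij}$ is determined on every edge. This determines $\alpha$ on an odd cycle, and hence on its component. □

For a vertex set $T$, let $R(T,u)$ consist of the vertices that lie in non-bipartite components of $\Pi_\lambda(K_T)$ and have potential at most $u/2$. This set depends only on the submatrix $K_T$. If $S$ is a component of the graph of $A$, then

$$\alpha_i\ge K_{ik}-u/2\qquad\text{for all } i\in S,\ k\in R(S^c,u).\tag{2}$$

Throughout, $L=\log n$, the parameter $\lambda=\lambda(n)$ is deterministic, and *whp* means with probability tending to one.

### 2.2. Connectivity Analysis

Let $F$ be a fixed distribution function with tail $\bar F=1-F$, of one of two types.

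- **(U)** The function $-\log\bar F(x)$ is convex for large $x$ and asymptotic to $\zeta x^p$, with $\zeta>0$ and $p\ge1$.
- **(B)** The law has a finite upper endpoint $x^*$ and is continuous near it, and $\bar F(x^*-y)\sim\zeta y^a$ as $y\downarrow0$, with $\zeta,a>0$.

Only the upper tail is restricted. For example, a Gaussian weight that is replaced by zero with a fixed probability less than one is of type (U). Define

$$
\begin{aligned}
\text{(U)}\quad&\lambda_*=(2^{1/p}-1)(L/\zeta)^{1/p},&&\Delta_*=p(2^{1/p}-1)L,\\
\text{(B)}\quad&\lambda_*=\Big(\frac{\max\{1,2^{a-1}\}L}{\zeta n}\Big)^{1/a},&&\Delta_*=\big((a+1)^a\max\{1,2^{a-1}\}L\big)^{1/(a+1)}.
\end{aligned}
$$

**Theorem 2.2** (Connectivity threshold). *Let $K_{ij}$, $i<j$, be i.i.d. with a law of type (U) or (B), and fix $\varepsilon\in(0,1/2)$. There is a constant $c>0$ such that each of the following holds whp.*

1. *If $\lambda\le(1-\varepsilon)\lambda_*$, the graph of $A$ has at least $n^c$ isolated pairs.*
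2. *If $\lambda\ge(1+\varepsilon)\lambda_*$, the graph of $A$ is connected.*
3. *For type (U), if $\lambda\ge(1+\varepsilon)\lambda_*$ and $\lambda=O(L\lambda_*)$, the second largest eigenvalue of $A/\lambda$ is at most $1-c$.*
4. *If $\lambda/\lambda_*\to z\in(0,\infty)$, the average degree is $(z+o(1))\Delta_*$ for type (U) and $(z^{a/(a+1)}+o(1))\Delta_*$ for type (B).*

The proof is in the Appendix. The row constraints forbid isolated vertices, and a leaf uses up the whole row sum of its neighbor. Thus the only components that are trees are isolated pairs. For unbounded weights, a pair splits off because its own entry is exceptionally large. For bounded weights, its other entries must be exceptionally small, which is much rarer at a given degree.

By comparison, thresholding i.i.d. entries gives an Erdős–Rényi graph, which needs average degree $\log n$ to be connected (Erdős & Rényi, 1959). Subsequent NCut or Sinkhorn scaling does not change that graph. Nearest-neighbor graphs on i.i.d. weights are connected at bounded degree (Cooper & Frieze, 1995), but Remark 3.3 shows that they can have false connections where the projection has none.

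Any continuous law becomes type (B), with any desired exponent $a$, under the monotone map $x\mapsto-\bar F(x)^{1/a}$. A change of kernel therefore reduces the critical degree to an arbitrarily small fixed power of $\log n$.

### 2.3. Example: Weighted Block Models

**Corollary 2.3.** *Consider a fixed number $k\ge2$ of clusters and independent entries $K_{ij}$, $i<j$. Fix $\varepsilon\in(0,1/2)$.*

1. *Suppose each cluster has $\Theta(n)$ points, and the entries are $\mathcal N(\mu\sqrt L,1)$ within clusters and $\mathcal N(0,1)$ between them, with $\mu$ fixed. Put $\lambda_*=(2-\sqrt2)\sqrt L$. If $\mu>2-\sqrt2$ and $(1+\varepsilon)\lambda_*\le\lambda\le L\lambda_*$, then $A$ is ideal whp. If $\mu<2-\sqrt2$ or $\lambda\le(1-\varepsilon)\lambda_*$, then whp it is not ideal.*
2. *Suppose each cluster has $n/k$ points, the entries within clusters have a common law of type (B), and those between clusters are at most a constant smaller than $x^*$. Compute $\lambda_*$ for $n/k$ points. Then $A$ is ideal whp if $(1+\varepsilon)\lambda_*\le\lambda=O(\lambda_*)$, and whp is not ideal if $\lambda\le(1-\varepsilon)\lambda_*$.*

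*Proof.* Solve (1) on each cluster. By Proposition 2.1, $A$ is ideal exactly when these solutions are connected and have potentials that dominate the entries between clusters. Theorem 2.2 decides connectivity, since adding a constant to a block only shifts its potentials.

In case 1, with $\lambda$ in the stated interval, Corollary A.3 gives $\alpha_i\ge(\mu+\sqrt2-o(1))\sqrt L/2$ for all $i$. The largest entry between clusters is $(2+o(1))\sqrt L$, which proves sufficiency.

For necessity we may assume $\lambda\ge\lambda_*/2$. Lemma A.1 gives $\Theta(n)$ vertices in each cluster, determined by that cluster's entries, on which every potential is at most $(\mu+\sqrt2+o(1))\sqrt L/2$. By independence, the largest entry between two of these sets is again $(2+o(1))\sqrt L$.

In case 2, Corollary A.3 gives $\alpha_i\ge x^*/2-o(1)$ for all $i$. □

## 3. Doubly Stochastic Subspace Clustering with Finite Samples

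Consider a fixed number $k\ge2$ of subspaces $\mathcal S_l$, with dimensions $d_l$ and orthonormal bases $U_l$. Draw $n_l=\Theta(n)$ points independently and uniformly from the unit sphere of each $\mathcal S_l$, and let $K_{ij}=|\langle x_i,x_j\rangle|$. Define

$$\chi=\max_{l\ne l'}\frac{2\sqrt2\,\|U_l^\top U_{l'}\|_F}{\sqrt{d_l}+\sqrt{d_{l'}}},\qquad\lambda_*=(2-\sqrt2)\sqrt{\frac{L}{d_{\min}}}.$$

**Theorem 3.1** (Ideal affinity for subspaces). *Suppose $d_{\min}\ge L^{42}$ and $d_{\max}=O(d_{\min})$. Fix $\varepsilon\in(0,1/2)$.*

1. *If $\chi\le1-\varepsilon$ and $(1+\varepsilon)\lambda_*\le\lambda\le L\lambda_*$, then whp $A$ is ideal and the $(k+1)$-st largest eigenvalue of $A/\lambda$ is at most $1-c$, for a constant $c>0$.*
2. *If $\chi\ge1+\varepsilon$ (with any $\lambda$), or if $\lambda\le(1-\varepsilon)\lambda_*$, then whp $A$ is not ideal.*

*Remark 3.2.* For equal dimensions $d$, the condition $\chi<1$ reads $\|U_l^\top U_{l'}\|_F^2<d/2$. Two subspaces may therefore share almost half of their dimensions. The guarantees against false connections for intersecting subspaces in Soltanolkotabi & Candès (2012) and Heckel & Bölcskei (2015) need $\|U_l^\top U_{l'}\|_F^2/d\to0$. Approximate clustering from a non-ideal affinity is possible under weaker conditions (Li & Gu, 2021).

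*Remark 3.3.* For two nested subspaces $\mathcal S_1\subset\mathcal S_2$, the condition reads $d_2>(2\sqrt2-1)^2d_1\approx3.34\,d_1$. Here the affinities between a point of $\mathcal S_2$ and all other points are i.i.d. Its nearest neighbor therefore lies in the wrong cluster with probability $n_1/(n-1)$. Every nearest-neighbor graph contains that edge, as does every threshold graph without isolated vertices. The projection removes all such edges, because its threshold $\alpha_i+\alpha_j$ depends on both endpoints.

## 4. Conclusion

We have located the connectivity threshold of the zero-diagonal doubly stochastic projection for two classes of independent weights and for high-dimensional subspaces. In the block and subspace models considered, this gives sharp conditions for an ideal affinity. The results are asymptotic, and the exponent in $d_{\min}\ge L^{42}$ has not been optimized. We have not determined the sharp threshold for low-dimensional subspaces or proved a spectral gap for bounded weights.

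## A. Additional Proofs

### A.1. Notation and Tail Estimates

Constants $c,C>0$ may change from line to line, and we pass to subsequences when splitting into cases. Let $G_u$ be the graph of pairs with $K_{ij}>u$. For $X\sim F$, put

$$N(u)=n\bar F(u),\qquad m(u)=\mathbb E[X-u\mid X>u].$$

There is $\theta_0\in(0,1]$ such that, for every $u$ below the upper endpoint,

$$\mathbb E\big[e^{\theta_0(X-u)/m(u)}\mid X>u\big]\le2.\tag{3}$$

Indeed, near the top, the excess $X-u$ has a log-concave tail in case (U) and is at most $(a+1+o(1))m(u)$ in case (B). Away from the top, $m(u)\ge c(1+|u|)$ and $[X]_+$ has an exponential moment.

Define the levels $\tau,t$ and the scales $D,\sigma$ by

$$N(\tau)m(\tau)=\lambda,\qquad N(t)m(t)=\theta_0\lambda/16,\qquad D=N(t),\qquad\sigma=m(t).$$

Thus $\theta_0\lambda/\sigma=16D$.

*In case (U)*, let $N(q)=1$ and let $1/\sigma_*$ be the right derivative of $-\log\bar F$ at $q$. Then $q\sim(L/\zeta)^{1/p}$, so we may take $\lambda_*=\beta q$ with $\beta=2^{1/p}-1$. Convexity gives $\sigma_*\sim q/(pL)$. For levels $u,u'$ asymptotic to $q$, it also gives

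$$m(u)\sim\sigma_*,\qquad\log\frac{N(u)}{N(u')}\sim\frac{u'-u}{\sigma_*}.$$

The tangent line at $q$ gives, uniformly in $x\in\mathbb R$,

$$\bar F(x)\le n^{-1+o(1)}e^{(q-x)/\sigma_*}.\tag{4}$$

Whp all entries are at most $(1+\beta+o(1))q$.

*In case (B)*, shift and rescale so that $x^*=0$ and $N(-y)\sim y^a$ for $1\le y\le L^{O(1)}$. Then $m(-y)\sim y/(a+1)$, and $\lambda_*$ satisfies

$$\min\{y^a+z^a:\ y,z\ge0,\ y+z=\lambda_*\}=L.\tag{5}$$

If $\lambda\ge c\lambda_*$, then $D\ge cL$ in case (U) and $D\ge L^c$ in case (B). We call $\lambda$ *moderate* if $\lambda\ge c\lambda_*$ and $D=O(L^2)$. This includes the ranges in statements 3 and 4 of Theorem 2.2. For moderate $\lambda$, we have $\tau=t-O(\sigma)$, and both $N(\tau+\sigma)$ and $N(\tau-C\sigma)$ are of order $D$.

### A.2. The Potentials

Call a vertex $i$ *low* if $\alpha_i\le t/2$, and *$v$-light* if $\sum_{j\ne i}[K_{ij}-v]_+\le\lambda/2$. Call a set $S$ of size $s$ *overloaded* if

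$$\sum_{i<j\in S}[K_{ij}-t]_+>\lambda s/8.$$

By (3) and Markov's inequality, a fixed $S$ is overloaded with probability at most

$$e^{-2sD}(1+\bar F(t))^{s^2/2}\le e^{-sD}.\tag{6}$$

A union of components of size $s$ carries total edge weight $\lambda s/2$. An edge with no low endpoint has weight at most $[K_{ij}-t]_+$. Therefore

$$\text{a union of components that is not overloaded has at least }s/3\text{ low vertices.}\tag{7}$$

**Lemma A.1.** *Each of the following holds with probability $1-e^{-\omega(n)}$.*

1. *Fix $\delta>0$ and a level $u$ with $N(u)\to\infty$. Any two disjoint sets of at least $\delta n$ vertices are joined by at least $\delta^2nN(u)/2$ edges of $G_u$. If moreover $N(u)\ge\delta^{-2}\lambda/b$ with $b>0$, then fewer than $3\delta n$ vertices have $\alpha_i\le(u-b)/2$.*
2. *If $D\to\infty$, at least $n/2$ vertices are $t$-light, and the graph of $A$ has a non-bipartite component $\Gamma$ containing at least $n/4$ low vertices.*

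*Proof.* The edge count follows from a Chernoff bound and a union bound over $4^n$ pairs of sets. Edges of $G_u$ inside $\{\alpha_i\le(u-b)/2\}$ have weight greater than $b$. If this set had $3\delta n$ vertices, their total weight would exceed $\lambda n/2$.

For statement 2, the whole vertex set is not overloaded, by (6). This gives the count of light vertices, and (7) gives $n/3$ low vertices. Every edge of $G_t$ between low vertices is an edge of $A$. By statement 1 with $\delta=1/100$, these edges have a component with at least $n/4$ vertices. It is not bipartite, since every set of $n/8$ vertices spans an edge of $G_t$. □

The next lemma shows that a few very small potentials force many more. It adapts the expansion argument used for random assignment by Talagrand (1995) and Frieze & Sorkin (2007).

**Lemma A.2.** *Let $u<v$, $b>0$, $M=N(u)$ and $\ell=v-u+b$. Suppose $M\to\infty$ and*

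$$\max\{2N(v),\,10^6\lambda/b\}\le M\le\sqrt n.$$

*Suppose also that whp at least $n/2$ vertices are $v$-light. Put $c_0=1/400$. Then whp every potential satisfies, for all integers $r\ge0$,*

$$\#\{i:\alpha_i\le(u-b)/2-r\ell\}\le n\max\{(c_0M)^{-r},e^{-c_0M}\}.$$

*Proof.* Fix a set $V$ with $ne^{-c_0M}\le|V|\le n/M$ and condition on $K_{V^c}$. We may restrict to the event that at least $n/3$ vertices are $v$-light within $K_{V^c}$. Call such a vertex $k$ a *target* if $\max_{i\in V}K_{ik}\in(u,v]$. Targets are $v$-light in $K$.

Each of these vertices is a target independently, with probability

$$F(v)^{|V|}-F(u)^{|V|}\ge M|V|/(8n).$$

So there are at least $M|V|/48$ targets, except with probability $e^{-M|V|/192}$. There are at most $e^{(1+c_0M)|V|}$ sets of each admissible size. Hence whp the bound on targets holds for all admissible $V$.

Write $V(h)=\{i:\alpha_i\le h\}$ and let $V\subseteq V(h)$ be admissible. At most $|V|\lambda/b\le M|V|/96$ targets have an edge of weight greater than $b$ to $V$. Every other target has $\alpha_k>u-h-b$. Since it is $v$-light, it sends weight at most $\lambda/2$ to vertices with potential above $h+\ell$. It therefore sends at least $\lambda/2$ to $V(h+\ell)$. Each vertex receives at most $\lambda$, so

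$$|V(h+\ell)|\ge M|V|/192.$$

Put $h_0=(u-b)/2$. Lemma A.1 with $\delta=10^{-3}$ gives $|V(h_0)|<n/200$. Thus $V(h_0-\ell)$ has no subset of size $\lfloor n/M\rfloor$. The lemma follows by induction on $r$, taking $V=V(h_0-r\ell)$. □

**Corollary A.3.** *Whp every potential has the following properties.*

1. *Let $\lambda$ be moderate. For each fixed $C'$ there is $C$ such that, for all integers $r\ge0$,*
$$\#\{i:\alpha_i\le t/2-C\sigma(r+1)\}\le n\max\{D^{-r},e^{-C'D}\}.$$
*In case (U), the bound can be taken to be $nD^{-r}$, and $\min_i\alpha_i\ge(1-o(1))q/2$.*
2. *In case (U) with $\lambda\le\lambda_*$, we have $\sum_ie^{(q/2-\alpha_i)/\sigma_*}\le n^{1+o(1)}$.*
3. *In case (B) with $D\le24L$, we have $\min_i\alpha_i\ge-L^{O(1)}$. If $\lambda\le\lambda_*$, then for any fixed $\delta,C>0$ at most $nL^{-C}$ vertices have $\alpha_i\le-\delta\lambda_*$.*

*Proof.* Each statement is an application of Lemma A.2.

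For statement 1, take $v=t$, $b=\sigma$, and $M$ a large constant multiple of $D$. Then $\ell=O(\sigma)$. In case (U), choose $C'$ with $ne^{-C'D}<1$. The set is then empty for some $r=O(L/\log L)$, and $\sigma r=o(q)$.

For statement 2, take $N(v)=1/10$, $b=\sigma_*$ and $M=L^2$. By Chebyshev's inequality, whp $G_v$ has at most $n/4$ edges, so half the vertices are $v$-light. Here $\ell\sim\sigma_*\log(c_0M)$ and $(u-b)/2=q/2-O(\sigma_*\log L)$. Now sum over the $O(L/\log L)$ nonempty layers of width $\ell$.

For statement 3, take $v=0$, so that every vertex is light. Since $\lambda=O(L^{1+1/a})$, we may take $b=-u$ to be a large multiple of $L^{1/a}$. Then $r=\lceil L\rceil$ gives the first claim. For the second, fix an integer $r>C$ and take $b=-u=\delta\lambda_*/(2r+1)$, so that $M=\Theta(L)$. □

**Lemma A.4.** *For moderate $\lambda$, whp $\alpha_i=\tau/2+o(\sigma)$ for all but $o(n)$ vertices.*

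*Proof.* Let $A'_{ij}=[K_{ij}-\tau]_+$ for $i\ne j$, with row sums $\rho_i$. These have mean $(1+o(1))\lambda$ and variance $O(D\sigma^2)=o(\lambda^2)$. Let $f_i$ be $(\alpha_i-\tau/2)/\sigma$ clipped to $[-1,1]$. Whp,

$$\sum_{i\ne j}(A'_{ij}-A_{ij})(f_i+f_j)=2\sum_i(\rho_i-\lambda)f_i=o(n\lambda).$$

Every term on the left is nonnegative. A term is at least $\delta^2\sigma$ if $K_{ij}>\tau+\sigma$ and $f_i,f_j$ are both above $\delta$ or both below $-\delta$. If either set had $3\delta n$ vertices, Lemma A.1 would make the left side at least $cnD\sigma$, which is of order $n\lambda$. □

### A.3. Components

**Lemma A.5.** *If $D\ge24L$, the graph of $A$ is connected whp. In case (B) with $\lambda\ge\lambda_*$ and $D\le24L$, whp every component other than $\Gamma$ is an isolated pair.*

*Proof.* Let $S\ne\Gamma$ be a component of size $s$. The set $R=R(S^c,t)$ contains the low vertices of $\Gamma$, so $|R|\ge n/4$. By (2) and (7), either $S$ is overloaded, or at least $s/3$ of its vertices have no $G_t$-neighbor in $R$.

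Now fix $S$ and condition on $K_{S^c}$, which determines $R$. When $|R|\ge n/4$, these two events have total probability at most

$$e^{-sD}+2^se^{-sD/12}.$$

If $D\ge24L$, summing over at most $n^s$ sets of each size proves the first claim.

For the second claim, Corollary A.3 gives a deterministic level $u_0\le t$, with $N(u_0)=L^{O(1)}$, such that whp all edges of $A$ lie in $G_{u_0}$. If $S$ contains a cycle, then $G_{u_0}$ contains a connected graph $H$ on $S$ with exactly $s$ edges. There are at most $\binom ns s^{s-2}s^2\le(en)^s$ choices of $(S,H)$.

Requiring $H\subseteq G_{u_0}$ multiplies the probability bound above by at most $(2\bar F(u_0))^s$. For the second event this follows from independence. For the first, repeat (6), using

$$\mathbb E\big[e^{\theta_0[X-t]_+/\sigma};\,X>u_0\big]\le2\bar F(u_0)$$

on the edges of $H$. The probability of a component with a cycle, other than $\Gamma$, is therefore at most

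$$o(1)+2\sum_{s\ge3}\big(4eN(u_0)e^{-D/12}\big)^s=o(1).$$

Finally, a tree component has a leaf. Its edge has weight $\lambda$ and saturates both endpoints. □

### A.4. Proof of Theorem 2.2

**Statement 1, case (U).** Put $\delta=\varepsilon\beta/3$. Call $\{i,j\}$ a *candidate* if $K_{ij}>(1+\beta-\delta)q$. The number $Z$ of candidates has mean at least $n^c$, and $Z\sim\mathbb EZ$ whp by pairwise independence.

Condition on $\{i,j\}$ being a candidate, and let $\alpha$ be a potential for the other $n-2$ vertices. Extend it by

$$\alpha_i=\alpha_j=(K_{ij}-\lambda)/2\ge(1/2+\delta)q.$$

By Proposition 2.1, the pair is isolated unless $K_{ik}>\alpha_i+\alpha_k$ or $K_{jk}>\alpha_j+\alpha_k$ for some $k$. By (4) and Corollary A.3, this has probability at most $o(1)+n^{o(1)}e^{-\delta q/\sigma_*}=o(1)$. Markov's inequality shows that whp most candidates are isolated.

**Statement 1, case (B).** By (5), we can choose positive constant multiples $y,z$ of $\lambda_*$ with

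$$y+z=(1-\varepsilon/2)\lambda_*,\qquad y^a+z^a\le(1-c)L.$$

Call $i<j$ a candidate if $K_{ij}>-1$, all other entries of row $i$ are at most $-y$, and all other entries of row $j$ are at most $-z$. Again $\mathbb EZ\ge n^{c}$. Two candidates cannot share a vertex. For disjoint pairs, the joint probability exceeds the product by a factor of at most $F(-\lambda_*)^{-4}=1+o(1)$. Hence $Z\sim\mathbb EZ$ whp.

Put $\delta=\varepsilon/5$. Given a candidate, extend a potential of the other vertices by

$$\alpha_i=-y+\delta\lambda_*,\qquad\alpha_j=K_{ij}-\lambda-\alpha_i\ge-z+\delta\lambda_*.$$

Only vertices with $\alpha_k<-\delta\lambda_*$ can violate the decoupling inequalities. By Corollary A.3, each does so with probability at most $L^{O(1)}/n$, and there are at most $nL^{-C}$ of them for any fixed $C$. So whp most candidates are isolated.

**Statement 3.** Let $w(S)=\sum_{i<j\in S}A_{ij}$. The weight leaving a set $S$ of size $s$ is $\lambda s-2w(S)$. We show that it is at least $c\lambda s$ whenever $s\le n/2$. Cheeger's inequality then bounds the second eigenvalue by $1-c^2/2$ (Sinclair & Jerrum, 1989). Fix $\gamma\in(0,1)$ with $\gamma L\le D/2$.

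*Small sets: $s\le n^{1-\gamma}$.* Fix $\delta$ small in terms of $\gamma$ and $\varepsilon$. Whp all potentials are at least $(1-\delta)q/2$ and all entries are at most $(1+\beta+\delta)q$.

Suppose $w(S)\ge(1+\varepsilon/2)\lambda_*s/2$. Let $H$ be the graph of $A$ on $S$, with $E$ edges. Give each edge $e$ the label $\beta_e=\min\{\beta,\delta\lfloor A_e/(\delta q)\rfloor\}$. Then

$$K_e\ge(1+\beta_e-\delta)q,\qquad A_e\le(\beta_e+2\delta)q.\tag{8}$$

Put $Q=\sum_e(1+\beta_e)^p\ge E$. The function $(1+x)^p/x$ decreases on $(0,\beta]$, because $\beta\le1/p$. Hence

$$Q\ge\frac2\beta\sum_e\beta_e\ge(1+\varepsilon/2)s-C\delta Q,$$

which gives $s\le(1-\varepsilon/4)Q$.

For a fixed labeled graph, the first inequality in (8) holds on all edges with probability at most $n^{-(1-C\delta)Q}$. Write $s=n^y$, where $y\le1-\gamma$. For given $s$, $E$ and list of labels, the number of choices of $(S,H)$ is at most

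$$C^{s+E}(n/s)^ss^E=C^{s+E}n^{(1-y)s+yE}\le C^{s+E}n^{(1-\gamma\varepsilon/4)Q}.$$

There are at most $(C/\delta)^E$ lists of labels, and $Q\ge(s+E)/2$. The union bound is therefore at most $\sum_{s,E\ge1}n^{-c(s+E)}=o(1)$. So whp every small set has

$$w(S)\le\frac{1+\varepsilon/2}{1+\varepsilon}\cdot\frac{\lambda s}2.$$

*Medium sets: $n^{1-\gamma}\le s\le\delta'n$*, for a small constant $\delta'$. Put

$$r=\lceil\log(8n/s)/\log D\rceil,\qquad u=t-2C\sigma(r+1).$$

By Corollary A.3, at most $s/8$ vertices have potential at most $u/2$. Thus

$$w(S)\le\lambda s/8+\sum_{i<j\in S}[K_{ij}-u]_+.$$

Here $u\sim q$ and $N(u)\le De^{O(r+1)}\le CD\sqrt{n/s}$. For small $\delta'$ this gives $s\bar F(u)\le D/2$. By (3), the last sum exceeds $\lambda s/8$ with probability at most

$$e^{-(2-o(1))sD}(1+2\bar F(u))^{s^2/2}\le e^{-sD}.\tag{9}$$

There are at most $e^{s(1+D/2)}$ sets of size $s$. So whp every medium set has $w(S)\le\lambda s/4$.

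*Large sets: $\delta'n\le s\le n/2$.* By Lemma A.4, both $S$ and $S^c$ contain $\delta'n/2$ vertices with potential at most $\tau/2+\sigma/4$. By Lemma A.1, these two subsets are joined by at least $cnD$ edges of $G_{\tau+\sigma}$. Each has weight at least $\sigma/2$, so the total is at least $cn\lambda$.

**Statement 2.** By Lemma A.5 we may assume $D\le24L$. In case (U), this means $\lambda=O(\lambda_*)$, so statement 3 applies.

In case (B), it remains to exclude isolated pairs. Fix a small $\delta>0$. Lemma A.1 with $b=-u=\delta\lambda$ shows that $o(n)$ vertices have $\alpha_i\le-\delta\lambda$. Since $K\le0$, every vertex with $\alpha_i>\delta\lambda$ sends all its weight to this set. Every isolated pair also meets this set. Hence all but $o(n)$ vertices lie in $\Gamma$ and have potential at most $\delta\lambda$.

If $\{i,j\}$ is isolated, then $R=R(\{i,j\}^c,2\delta\lambda)$ therefore has at least $(1-\delta)n$ vertices. Put $Y_i=-\max_{k\in R}K_{ik}$, and define $Y_j$ likewise. From (2) and $\lambda+\alpha_i+\alpha_j=K_{ij}\le0$, we get

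$$Y_i+Y_j\ge(1-2\delta)\lambda\ge(1+\varepsilon/2)\lambda_*.\tag{10}$$

Condition on $K_{\{i,j\}^c}$, with $|R|\ge(1-\delta)n$. The variables $Y_i,Y_j,K_{ij}$ are independent, and

$$\mathbb P(Y_i\ge y)\le e^{-(1-2\delta)y^a}\qquad\text{for }\delta\lambda_*\le y\le2\lambda_*.$$

Rounding to multiples of $\delta\lambda_*$ and using (5) shows that (10) has probability at most $n^{-1-c}$. The pair must also be an edge of the graph $G_{u_0}$ from Lemma A.5, which has probability $L^{O(1)}/n$. A union bound over pairs finishes the proof.

**Statement 4.** Charge each edge of $A$ to its endpoint of smaller potential. Let layer $r$ consist of the vertices with

$$t/2-C\sigma(r+2)<\alpha_i\le t/2-C\sigma(r+1).$$

In case (U), layer $r\ge1$ has at most $nD^{-r}$ vertices. Its edges lie in $G_{t-2C\sigma(r+2)}$, whose maximum degree is whp at most $De^{O(r)}$ for all nonempty layers. These layers carry $O(n)$ edges in total. In case (B), all degrees are $L^{O(1)}$ by statement 3 of Corollary A.3. By statement 1, the layers beyond a large fixed index then carry $o(n)$ edges.

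Thus all but $o(nD)$ edges lie in $G_{\tau-C\sigma}$, for some constant $C$. The squared degrees of this graph have expected sum $O(nD^2)$. By Cauchy–Schwarz, whp only $o(nD)$ of its edges meet the exceptional vertices of Lemma A.4.

On the other vertices, the graph of $A$ lies between $G_{\tau+\delta\sigma}$ and $G_{\tau-\delta\sigma}$ for every fixed $\delta>0$. So the average degree is $(1+o(1))N(\tau)$. Finally, $N(\tau)\sim\lambda/\sigma_*$ in case (U), and $N(\tau)\sim((a+1)\lambda)^{a/(a+1)}$ in case (B). □

### A.5. Uniform Points on a Sphere

Let $x_1,\dots,x_n$ be independent and uniform on $\mathbb S^{d-1}$, with $d\ge L^{42}$, and let $K_{ij}=\sqrt d\,|\langle x_i,x_j\rangle|$. Let $F$ be the law of $|\mathcal N(0,1)|$, which is of type (U) with $p=2$ and $\zeta=1/2$. Define $u_*$ by $N(u_*)=L^3$.

We compare $K$ with an i.i.d. matrix one point at a time. Liu et al. (2022) make related comparisons for unweighted geometric graphs.

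**Lemma A.6.** *Let $v_k$ be at most $n$ unit vectors with $\sqrt d\,|\langle v_k,v_{k'}\rangle|\le3\sqrt L$ for $k\ne k'$. Let $x$ be uniform on the sphere and put $Y_k=\sqrt d\,|\langle x,v_k\rangle|$.*

1. *For $|I|\le2L^3$, the density of $(Y_k)_{k\in I}$ on $[0,3\sqrt L]^I$ is $1+o(1)$ times that of i.i.d. variables with law $F$.*
2. *Consider outcomes with at most $2L^3$ coordinates above $u_*$ and none above $3\sqrt L$. On these outcomes, the law of $(\max\{Y_k,u_*\})_k$ is at most twice the corresponding law for i.i.d. variables.*

*Proof.* Put $r=|I|$ and $\rho=L^{-20}$. The Gram matrix $\Sigma$ of $(v_k)_{k\in I}$ satisfies $\|\Sigma-\mathrm{Id}\|\le r\rho$. The signed vector $y=(\sqrt d\langle x,v_k\rangle)_{k\in I}$ has density

$$\frac{\Gamma(d/2)}{\Gamma((d-r)/2)\,(\pi d)^{r/2}\sqrt{\det\Sigma}}\Big(1-\frac{y^\top\Sigma^{-1}y}d\Big)^{(d-r-2)/2}.$$

On the stated range, $|y|^2\le18L^4$. The logarithm of the ratio to the standard normal density is

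$$O\big(r^2\rho+r\rho|y|^2+(r+|y|^2)^2/d\big)=o(1).$$

This proves statement 1.

For statement 2, let $I$ be the set of coordinates above $u_*$, and let $n'$ be the number of others. By statement 1, it suffices to show that

$$\mathbb P(Y_k\le u_*\text{ for all }k\notin I\mid y)\le(1+o(1))F(u_*)^{n'}.\tag{11}$$

Given $y$, write $x=x_0+\sqrt{1-|x_0|^2}\,g/|g|$. Here $x_0$ lies in the span of $(v_k)_{k\in I}$, and $g$ is standard Gaussian on its orthogonal complement. We have $|x_0|^2=O(L^4/d)$ and, for $k\notin I$,

$$\sqrt d\,|\langle x_0,v_k\rangle|\le2|y|\sqrt r\rho\le L^{-16}.$$

The projections of these $v_k$ onto the complement have norms $1-O(r\rho^2)$. After normalization, their inner products with $g$ are standard normal variables $g_k$ with correlations at most $2\rho$ in absolute value. Except with probability $e^{-2L^3}$, we have $|g|^2\le d(1+L^{-15})$. The event in (11) then implies $\max_k|g_k|\le u_*+L^{-14}$.

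Slepian's inequality (1962) says that increasing the covariances of a centered Gaussian vector, with variances fixed, increases the probability that its maximum is at most a given level. Apply it to the family $\pm g_k$ and the family

$$\pm\sqrt{1-2\rho}\,h_k+\sqrt{2\rho}\,h_0,$$

where the $h$'s are independent standard normal variables. Since $\mathbb P(h_0<-2L^{3/2})\le e^{-2L^3}$, the probability in (11) is at most

$$F(u_*+L^{-8})^{n'}+2e^{-2L^3}.$$

The first term is $(1+o(1))F(u_*)^{n'}$. The second is negligible, because $F(u_*)^{n'}\ge e^{-(1+o(1))L^3}$. □

**Lemma A.7.** *Statements 1 and 3 of Theorem 2.2, and statement 1 of Corollary A.3, hold for this $K$ with $\lambda_*=(2-\sqrt2)\sqrt L$.*

*Proof.* We check each use of independence in those proofs.

*Single entries and rows.* By rotational invariance, the entries of one row are independent, and any two entries are independent. Their common density is asymptotic to that of $F$ up to $3\sqrt L$. Their tail is at most $2e^{-x^2/2}$, which implies (4). Given $K_{ij}$ and the points other than $x_i,x_j$, the point $x_i$ is still uniform.

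These facts cover the maximum entry, the edge count in Corollary A.3, the row sums in Lemma A.4, and the argument with candidates. They also show that the following event $\Omega$ holds whp: all entries are at most $3\sqrt L$, and each row has at most $2L^3$ entries above $u_*$.

*Lemmas A.1 and A.2.* Condition on the points outside a set $V$ and expose those in $V$ one at a time. Consider an event determined by the outside points and by the values $\max\{K_{ij},u_*\}$ for pairs meeting $V$. By Lemma A.6, its intersection with $\Omega$ is at most $2^{|V|}$ times as likely as the event would be with those entries i.i.d.

Our applications of the two lemmas use only levels above $u_*$. For Lemma A.1, take $V$ to be all vertices. The factor $2^n$ is absorbed by $e^{-\omega(n)}$. For Lemma A.2, the factor $2^{|V|}$ is absorbed because $M\to\infty$.

*Small and medium sets.* Call a graph *degenerate* if its vertices can be ordered so that each has at most $L^3$ earlier neighbors. On $\Omega$, the entries on a fixed degenerate graph with $s$ vertices have joint law at most $2^s$ times the i.i.d. law, by Lemma A.6.

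The arguments for small and medium sets use at most $n$ pairs $(s,u)$, with $u=(1-\delta)q$ for small sets. All satisfy $s\bar F(u)=O(L^2)$. We claim that whp, for each such pair, every subgraph of $G_u$ on at most $s$ vertices is degenerate.

Otherwise there is a minimal nonempty set $T$, with $|T|\le s$, spanning at least $E=\lceil L^3|T|/4\rceil$ edges. Keep exactly $E$ of them. By minimality the resulting graph is degenerate. For each size $|T|$, the probability that it exists and $\Omega$ holds is at most

$$(2n)^{|T|}\Big(\frac{e|T|^2\bar F(u)}{2E}\Big)^E\le(2n)^{|T|}(C/L)^{L^3|T|/4}.$$

Summing over sizes and pairs $(s,u)$ proves the claim.

The union bound for small sets therefore loses only a factor $2^s$. For medium sets, sum over the possible degenerate graphs of entries above $u$ in $S$. By (3), each edge contributes at most $2\bar F(u)$ to the exponential moment. This gives (9) with an extra factor $2^s$. Both union bounds absorb these factors. □

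### A.6. Proof of Theorem 3.1

Apply Lemma A.7 to each cluster, multiplying its entries and $\lambda$ by $\sqrt{d_l}$. If $\lambda\le(1-\varepsilon)\lambda_*$, the solution on a cluster of dimension $d_{\min}$ is disconnected whp. By Proposition 2.1, $A$ is then not ideal.

Fix $l\ne l'$ and put

$$W=U_l^\top U_{l'},\qquad\nu=\frac{\|W\|_F}{\sqrt{d_ld_{l'}}},\qquad w=\sqrt{L/2}\,\big(d_l^{-1/2}+d_{l'}^{-1/2}\big).$$

The term of $\chi$ for this pair is $2\nu\sqrt L/w$. An entry between the two clusters has the form $|\xi^\top W\xi'|$, with $\xi,\xi'$ independent and uniform on their spheres.

Since $\|W\|\le1$, concentration on the sphere gives

$$|W^\top\xi|=\|W\|_F/\sqrt{d_l}+O\big(\sqrt{L/d_l}\big)$$

except with probability $n^{-10}$. The analogous estimate holds for $|W\xi'|$. Call points satisfying these estimates *typical*.

**Sufficiency.** Conditioning on $\xi$ and taking a union bound shows that whp all entries between the two clusters are at most $2\nu\sqrt L+o(w)\le(1-\varepsilon/2)w$. By Lemma A.7, the potentials of the two cluster problems satisfy $\alpha_i+\alpha_j\ge(1-o(1))w$. Hence $A$ is block diagonal, by Proposition 2.1. Each block has a constant spectral gap, by Lemma A.7.

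**Necessity.** Suppose $2\nu\sqrt L\ge(1+\varepsilon)w$. We may assume $\lambda\ge\lambda_*/2$.

Generate each cluster by drawing uniform points and then applying an independent Haar rotation in $SO(d_l)$. Let $\mathcal F$ be generated by the points before rotation. It determines all entries within clusters.

Put $t_l=(1+\varepsilon/8)\sqrt{2L/d_l}$. By Markov's inequality, whp $\sum_{i<j}[K_{ij}-t_l]_+\le\lambda n_l/8$ within cluster $l$. As in (7), every potential of that cluster is then at most $t_l/2$ on at least $n_l/3$ vertices.

If $A$ is ideal, the solution on this cluster is connected. Its potential is then unique, or unique up to opposite constant shifts on the two sides of a bipartition. Hence there are at most two $\mathcal F$-measurable sets, each of size at least $n_l/6$, such that every potential is at most $t_l/2$ on one of them. In the bipartite case, take the vertices of smallest potential on each side.

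It therefore suffices to show that, for any such sets $R,R'$ in the two clusters, whp

$$\Phi:=\max_{i\in R,\,j\in R'}K_{ij}>(t_l+t_{l'})/2=(1+\varepsilon/8)w.\tag{12}$$

Let $Z$ count the pairs of typical points, one from each cluster, whose entry exceeds $(1+\varepsilon/2)w$. Each pair is counted with the same probability $\pi\ge n^{-2+c}$. Given one typical endpoint, the probability is at most $n^{o(1)}\pi$. Thus

$$\mathbb EZ^2\le(\mathbb EZ)^2+\mathbb EZ+n^{3+o(1)}\pi^2=(1+o(1))(\mathbb EZ)^2.$$

Let $Z'$ count those pairs that lie in $R\times R'$. Given $\mathcal F$, each pair consists of independent uniform points, so $\mathbb E[Z'\mid\mathcal F]\ge\mathbb EZ/36$. By Markov's inequality, whp $\mathbb E[Z^2\mid\mathcal F]\le L(\mathbb EZ)^2$. Cauchy–Schwarz then gives

$$\mathbb P\big(\Phi>(1+\varepsilon/2)w\mid\mathcal F\big)\ge c/L.$$

Given $\mathcal F$, the maximum $\Phi$ is a $\sqrt2$-Lipschitz function of the two rotations in the Frobenius metric. Concentration on products of special orthogonal groups (Meckes, 2019, Theorem 5.17) gives

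$$\mathbb P\big(|\Phi-\mathbb E[\Phi\mid\mathcal F]|>x\mid\mathcal F\big)\le2e^{-cd_{\min}x^2}.$$

Together, the last two bounds imply that whp

$$\Phi\ge(1+\varepsilon/2)w-O\big(\sqrt{(\log L)/d_{\min}}\big).$$

The error term is $o(w)$, which proves (12). □
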